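# Acceleration with a One-Gradient Certificate: The Optimal Rate for the Frank–Wolfe Gap in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods, including the Accelerated Extra-Gradient Descent (AXGD) of Diakonikolas and Orecchia, reduce the objective error of a smooth convex problem at the rate $1/n^2$. We prove that the linearized error can be reduced at the same rate, under the same assumptions. For any norm, any closed convex set $X$, and any $\sigma$-strongly convex prox function $\psi$, a single-loop method with $n\ge2$ gradient queries returns $y\in X$ such that
$$\langle\nabla f(y),y-u\rangle\le\frac{\pi^2L}{\sigma(n+1)^2}\,D_\psi(u,x_0)\qquad\text{for every }u\in X.$$
This gives the guarantee of AXGD with a smaller leading constant per query. It also gives the optimal rate for the Frank–Wolfe gap, on which AXGD is a full order slower and regularization loses logarithmic factors. We further give a black-box reduction that turns any polynomial rate for the objective error into the same rate for the Frank–Wolfe gap. The reduction works in every norm, on every compact convex set, and for every positive Hölder exponent.

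## 1 Introduction

Many applications of first-order methods need a point whose optimality can be checked locally. In a routing game, for example, the goal is that users gain little by switching paths. This is a condition on the gradient of a convex potential at the returned point, and it is more demanding than a small value of the potential.

Consider minimizing an $L$-smooth convex function $f$ over a closed convex set $X\subseteq\mathbb R^d$, with smoothness measured in an arbitrary norm. An algorithm may query $\nabla f$ at points of $X$ and take prox steps with respect to a $\sigma$-strongly convex function $\psi$. The main theorem of Diakonikolas and Orecchia [6, Theorem 2.5] shows that $k$ iterations of AXGD, which cost $n=2k$ queries, give
$$f(x_k)-f(x^*)\le\frac{4L}{\sigma(k+1)^2}D_\psi(x^*,x_0)=\frac{16L}{\sigma(n+2)^2}D_\psi(x^*,x_0).\tag{1.1}$$
The order of the right-hand side is optimal [9]. We therefore ask whether the left-hand side can be strengthened. For compact $X$, the natural candidate is the *Frank–Wolfe gap*
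$$\operatorname{gap}(y)=\max_{u\in X}\langle\nabla f(y),y-u\rangle\ \ge\ f(y)-f(x^*).$$
It can be evaluated from the single vector $\nabla f(y)$, without knowing $L$, $\psi$, or how $y$ was found. An objective error of $\epsilon$ only implies a gap of order $\sqrt\epsilon$, so (1.1) gives the rate $1/n$ for the gap.

**Our Main Contributions.** We present Reweighted Accelerated Mirror Descent (RAMD). Under the assumptions of (1.1), its output after $n\ge2$ queries satisfies
$$\langle\nabla f(y),y-u\rangle\le\frac{\pi^2L}{\sigma(n+1)^2}D_\psi(u,x_0)\qquad\forall u\in X\tag{1.2}$$
(Theorem 2.4). The set $X$ may be unbounded, and $f$ need not be defined outside it. Each iteration uses one gradient and one prox step.

Taking $u=x^*$ in (1.2) improves (1.1) for every $k\ge2$. Maximizing over $u$ gives the optimal order for the Frank–Wolfe gap. To our knowledge, the best previous rate for the gap in this generality was $\log^2n/n^2$, by regularization. A change of algorithm is needed: the gap of AXGD can be $\Omega(1/n)$ in dimension one (Proposition 3.1).

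The method rests on a conservation law. Accelerated mirror descent averages points and gradients with the same weights. We show that they can be averaged with different total weights $A_k$ and $W_k$, provided that $1/A_k-1/W_k$ stays constant. Choosing a positive constant moves the gradient average toward the most recent gradient as the run ends.

**Other Technical Contributions.** Theorem 2.7 converts any method for the objective error into a method for the gap, with no logarithmic loss for polynomial rates. It gives the optimal exponents for Hölder-continuous gradients and for $\ell_q$ balls. It also applies where rates faster than (1.1) are possible. For $\ell_2$-smooth functions on the $\ell_1$ ball, it gives a gap of $\widetilde O(1/n^3)$.

We do not claim that the constant $\pi^2$ is optimal. For the objective error alone, the smaller constant $4$ is classical [18]. Corollary 2.9 shows that on compact sets any such constant can be kept, up to an arbitrarily small loss, while also achieving a gap of $O(1/n^2)$.

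### 1.1 Related Work

Accelerated methods with one gradient and one prox step per iteration appear in Auslender and Teboulle [3] and Tseng [22]. RAMD reduces to such a method when its two weight sequences coincide. Our analysis refines the approximate duality gap technique of Diakonikolas and Orecchia [6, 7]. That technique, like Nesterov's [18], certifies accuracy using an average of many tangent planes. Burns and Liang [4] give a recent treatment of certificates obtained by averaging. The Frank–Wolfe gap uses only the tangent plane at the output, and conditional gradient methods reduce it at the rate $1/n$ [10].

The closest line of work concerns making gradients small. Regularization achieves this up to logarithmic factors, as shown by Nesterov [19] and, in non-Euclidean norms, by Diakonikolas and Guzmán [5]. Minimizing $f+\mu D_\psi(\cdot,x_0)$ to high accuracy in the same way gives the $\log^2n/n^2$ rate mentioned above.

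In Euclidean space the logarithms were removed by running the OGM-G method of Kim and Fessler [11] after an accelerated method [20]. Lee, Park and Ryu [14] and Lan, Ouyang and Zhang [13] extended this to constrained problems. Their results imply a gap of $O(1/n^2)$ in the Euclidean setup. Kim, Park, Ozdaglar, Diakonikolas and Ryu [12] obtained the optimal gradient-norm rate for unconstrained non-Euclidean problems through mirror duality. Pelleriti et al. [21] study optimal gradient-norm rates under non-Euclidean Hölder smoothness.

The idea of giving late gradients rapidly increasing weight comes from [11, 12]. Our contribution is the relation between the two weight sequences, which allows an arbitrary feasible set and prox function.

Our reduction solves a sequence of increasingly local and increasingly cheap subproblems, as recursive regularization does [1, 13]. It localizes by contracting the feasible set toward the current point. Doikov and Nesterov [8] use subproblems of this form to build affine-invariant methods. The fast objective-error rate on the $\ell_1$ ball to which we apply the reduction is due to Martínez-Rubio, Bullins, Guzmán and Molina [15].

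### 1.2 Preliminaries

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, a closed convex set $X$, and a point $x_0\in X$. The function $f$ is convex and differentiable on $X$. Statements involving $x^*$ assume that $f$ has a minimizer $x^*$ on $X$.

**Definition 1.1.** The function $f$ is *$L$-smooth* on $X$ if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y\in X$.

**Definition 1.2.** A *prox function* is a continuous $\sigma$-strongly convex function $\psi:X\to\mathbb R$ that is differentiable at $x_0$. We write
$$\phi(u)=D_\psi(u,x_0)=\psi(u)-\psi(x_0)-\langle\nabla\psi(x_0),u-x_0\rangle,$$
and $\nabla\psi^*(z)=\arg\max_{u\in X}\{\langle z,u\rangle-\psi(u)\}$.

We have $\phi\ge0=\phi(x_0)$. For compact $X$, let $\Omega=\max_X\phi/\sigma$ and let $D$ be the diameter of $X$. Strong convexity gives $D^2\le8\Omega$, as well as the following standard fact.

**Fact 1.3.** *If $v=\nabla\psi^*(\nabla\psi(x_0)-c)$, then for all $u\in X$,*
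$$\langle c,u\rangle+\phi(u)\ge\langle c,v\rangle+\phi(v)+\tfrac\sigma2\|u-v\|^2.$$

## 2 Reweighted Accelerated Mirror Descent

Choose positive step lengths $a_1,\dots,a_{n+1}$, and let $A_k=\sum_{i\le k}a_i$, with $A_0=0$. Put $B=A_{n+1}$ and $\tau_k=a_k/A_k$. For $1\le k\le n$, define
$$W_0=0,\qquad W_k=\frac{A_k}{1-A_k/B},\qquad\beta_k=1-\frac{W_{k-1}}{W_k}.\tag{2.1}$$
We display AXGD and the new method with the same indexing.

> **AXGD** [6], started from $z_0=\nabla\psi(x_0)$:
> $$\begin{aligned}\hat x_k&=(1-\tau_k)x_{k-1}+\tau_k\nabla\psi^*(z_{k-1}),\\ x_k&=(1-\tau_k)x_{k-1}+\tau_k\nabla\psi^*\big(z_{k-1}-a_k\nabla f(\hat x_k)\big),\\ z_k&=z_{k-1}-a_k\nabla f(x_k).\end{aligned}$$
>
> **RAMD**, started from $v_0=x_0$ and $r_0=0$. For $k=1,\dots,n$:
> $$\begin{aligned}\hat x_k&=(1-\tau_k)x_{k-1}+\tau_kv_{k-1},\\ r_k&=(1-\beta_k)r_{k-1}+\beta_k\nabla f(\hat x_k),\\ v_k&=\nabla\psi^*\big(\nabla\psi(x_0)-A_kr_k\big),\\ x_k&=(1-\tau_k)x_{k-1}+\tau_kv_k.\end{aligned}$$
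> Return $y=(1-\tau_{n+1})x_n+\tau_{n+1}v_n$.

All queries and the output lie in $X$. The iterations also make sense with $B=\infty$. Then $W_k=A_k$, and they are the iterations of standard accelerated dual averaging.

### 2.1 Splitting the Optimality Gap

Let $T_k(u)=f(\hat x_k)+\langle\nabla f(\hat x_k),u-\hat x_k\rangle$. Define affine functions by $\ell_0=0$ and
$$\ell_k=(1-\beta_k)\ell_{k-1}+\beta_kT_k.$$
The gradient of $\ell_k$ is $r_k$. Since $\beta_1=1$, we have $\ell_k\le f$ on $X$ for every $k\ge1$. We track two quantities.

**Model error.** The quantity $e_k=f(x_k)-\ell_k(x_k)$ measures how far the model is from being tangent at $x_k$. It is nonnegative for $k\ge1$.

**Model gap.** The regularized Frank–Wolfe gap of the model is
$$P_k=\max_{u\in X}\{A_k\langle r_k,x_k-u\rangle-\phi(u)\}.$$
The maximum is attained at $v_k$.

The analysis of [6, 7] controls a quantity of the form $P_k+A_ke_k$. We control
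$$\Phi_k=P_k+W_ke_k,\qquad\Phi_0=0.$$
Because $W_k\ge A_k$, the usual guarantee follows: for $1\le k\le n$ and $u\in X$,
$$f(x_k)-f(u)\le e_k+\langle r_k,x_k-u\rangle\le\frac{\Phi_k+\phi(u)}{A_k}.\tag{2.2}$$
With our step lengths, $A_n$ has order $n^2$ and $W_n$ has order $n^4$. The extra weight on the model error lets us replace $r_n$ by a true gradient at the end.

### 2.2 The Dynamics in Continuous Time

This subsection is motivation and is not used in the proofs. For arbitrary increasing weights $A(t)$ and $W(t)$, the continuous analogue of RAMD is
$$\dot x=\frac{\dot A}A(v-x),\qquad\dot r=\frac{\dot W}W(\nabla f(x)-r),\qquad v=\nabla\psi^*(\nabla\psi(x_0)-Ar).$$
Differentiating the potential gives
$$\dot\Phi=AW\Big(\frac{\dot A}{A^2}-\frac{\dot W}{W^2}\Big)\langle\nabla f(x)-r,\,v-x\rangle.$$
Thus $\Phi$ is conserved whenever $1/A-1/W$ equals a constant $1/B$.

Discretization with unit time steps will impose the speed limit $\dot A^2\le\frac\sigma LA(1-A/B)$. At this speed $A/B$ is a squared sine. It reaches $1$ at time $\pi\sqrt{LB/\sigma}$, when $W$ becomes infinite. This accounts for the constant in (1.2).

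### 2.3 Discretization

The cancellation above also holds exactly in discrete time.

**Lemma 2.1.** *Let $f$ be convex. For $1\le k\le n$, and for either $B=A_{n+1}$ or $B=\infty$,*
$$\Phi_k-\Phi_{k-1}\le W_k\big(f(x_k)-T_k(x_k)\big)-\frac\sigma2\|v_k-v_{k-1}\|^2.$$

*Proof.* We first observe that
$$A_{k-1}\beta_k=W_{k-1}\tau_k.\tag{2.3}$$
For $k=1$ both sides vanish. For $k\ge2$, (2.1) gives
$$\frac{\beta_k}{W_{k-1}}=\frac1{W_{k-1}}-\frac1{W_k}=\frac1{A_{k-1}}-\frac1{A_k}=\frac{\tau_k}{A_{k-1}}.$$

Write $g=\nabla f(\hat x_k)$. Since $A_k(x_k-v_k)=A_{k-1}(x_{k-1}-v_k)$, we have
$$P_k=A_{k-1}\langle r_k,x_{k-1}-v_k\rangle-\phi(v_k).$$
Fact 1.3, applied to $v_{k-1}$ with $u=v_k$, gives
$$P_{k-1}\ge A_{k-1}\langle r_{k-1},x_{k-1}-v_k\rangle-\phi(v_k)+\tfrac\sigma2\|v_k-v_{k-1}\|^2.$$
Subtract these relations. Using $r_k-r_{k-1}=\beta_k(g-r_{k-1})$, (2.3), and $x_k-x_{k-1}=\tau_k(v_k-x_{k-1})$, we obtain
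$$P_k-P_{k-1}\le-W_{k-1}\langle g-r_{k-1},x_k-x_{k-1}\rangle-\tfrac\sigma2\|v_k-v_{k-1}\|^2.\tag{2.4}$$

Next, the definition of $\ell_k$ gives
$$W_ke_k=W_k(f-T_k)(x_k)+W_{k-1}(T_k-\ell_{k-1})(x_k).$$
The affine function $T_k-\ell_{k-1}$ has gradient $g-r_{k-1}$. Its value at $x_{k-1}$ is at most $e_{k-1}$, because $T_k\le f$. Hence
$$W_ke_k-W_{k-1}e_{k-1}\le W_k(f-T_k)(x_k)+W_{k-1}\langle g-r_{k-1},x_k-x_{k-1}\rangle.$$
Adding (2.4) proves the lemma. ∎

### 2.4 Convergence of RAMD

We now pass from the averaged gradient $r_n$ to the gradient at the output. The argument uses only feasible points, since $f$ is assumed smooth only on $X$.

**Lemma 2.2.** *Let $f$ be convex and $L$-smooth on $X$. If $a_{n+1}\le\sigma/L$ and $a_{n+1}^2\le a_nA_n$, then*
$$\langle\nabla f(y),y-u\rangle\le\frac{\Phi_n}B+\frac{\phi(u)}{A_n}\qquad\forall u\in X.$$

*Proof.* Write $g=\nabla f(y)$, $r=r_n$, $v=v_n$, and $s=a_{n+1}/A_n$. Then
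$$x_n-y=s(y-v),\qquad\frac1s=\frac{W_n}B,\qquad Ls\le\frac\sigma{A_n}.\tag{2.5}$$
Fix $u\in X$ and put $q=y+s(u-v)$. Expanding $x_n$ shows that
$$q=\frac{A_{n-1}}Bx_{n-1}+\frac{a_nA_n-a_{n+1}^2}{BA_n}\,v+su.$$
The coefficients are nonnegative and sum to one, so $q\in X$.

The function $F=f-\ell_n$ is convex, $L$-smooth, and nonnegative on $X$. Its gradient at $y$ is $g-r$. Therefore
$$e_n=F(x_n)\ge F(y)+s\langle g-r,y-v\rangle,$$
$$0\le F(q)\le F(y)+s\langle g-r,u-v\rangle+\frac{Ls^2}2\|u-v\|^2.$$
Eliminating $F(y)$ and using (2.5) gives
$$\langle g-r,y-u\rangle\le\frac{W_ne_n}B+\frac\sigma{2A_n}\|u-v\|^2.\tag{2.6}$$
The definition of $P_n$ and Fact 1.3 give, respectively,
$$\langle r,y-v\rangle=\frac{A_n}B\langle r,x_n-v\rangle=\frac{P_n+\phi(v)}B,$$
$$\langle r,v-u\rangle\le\frac{\phi(u)-\phi(v)}{A_n}-\frac\sigma{2A_n}\|u-v\|^2.$$
Add these two relations to (2.6). The squared norms cancel, and the remaining term $\phi(v)(1/B-1/A_n)$ is nonpositive. ∎

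### 2.5 Smooth Minimization with RAMD

It remains to choose the step lengths. The following proposition is proved in Appendix A. Its sequence depends only on $n$ and can be found by a one-dimensional search before any query is made.

**Proposition 2.3.** *For every $n\ge2$ there are positive numbers $a_1,\dots,a_n$ such that, with $a_{n+1}=1$,*
$$a_k^2=A_k\Big(1-\frac{A_k}{A_{n+1}}\Big)\quad(1\le k\le n),\qquad a_nA_n\ge1,\qquad A_n\ge\frac{(n+1)^2}{\pi^2}.$$

**Theorem 2.4.** *Let $f$ be convex and $L$-smooth on a closed convex set $X$, and let $\psi$ be a $\sigma$-strongly convex prox function. Suppose that*
$$\frac{a_k^2}{A_k}\le\frac\sigma L\Big(1-\frac{A_k}{A_{n+1}}\Big)\quad(1\le k\le n),\qquad a_{n+1}\le\min\Big\{\frac\sigma L,\sqrt{a_nA_n}\Big\}.\tag{2.7}$$
*Then the output of RAMD, computed with $n$ gradient queries, satisfies*
$$\langle\nabla f(y),y-u\rangle\le\frac{D_\psi(u,x_0)}{A_n}\qquad\forall u\in X.$$
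*In particular, for $n\ge2$, the step lengths of Proposition 2.3 multiplied by $\sigma/L$ give*
$$f(y)-f(u)\le\langle\nabla f(y),y-u\rangle\le\frac{\pi^2L}{\sigma(n+1)^2}D_\psi(u,x_0)\qquad\forall u\in X.$$

*Proof.* We have $x_k-\hat x_k=\tau_k(v_k-v_{k-1})$. Lemma 2.1 and smoothness thus yield
$$\Phi_k-\Phi_{k-1}\le\tfrac12\big(LW_k\tau_k^2-\sigma\big)\|v_k-v_{k-1}\|^2.$$
The first condition in (2.7) is equivalent to $LW_k\tau_k^2\le\sigma$. Hence $\Phi_n\le\Phi_0=0$, and Lemma 2.2 gives the first claim. The rescaled sequence of Proposition 2.3 satisfies (2.7). Together with convexity, this gives the second claim. ∎

The step lengths depend on $n$. If the budget is unknown, one can run the method with $n=2,4,8,\dots$ and report the last completed output. This loses a factor of at most $16$.

**Corollary 2.5.** *With the step lengths in the last part of Theorem 2.4, the output $y$ has the following properties.*

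1. *If $X$ is compact, then $\operatorname{gap}(y)\le\pi^2L\Omega/(n+1)^2$. On the simplex, with the $\ell_1$ norm, the entropy prox function, and the uniform starting point, this reads*
$$\langle\nabla f(y),y\rangle-\min_i\partial_if(y)\le\frac{\pi^2L\ln d}{(n+1)^2}.$$
2. *If $X=\mathbb R^d$ and $\phi(u)\le\frac12\|u-x_0\|^2$ for all $u$, then*
$$\|\nabla f(y)\|_*\le\frac{2\pi^2L\|x^*-x_0\|}{\sigma(n+1)^2}.$$
3. *If $\psi$ is differentiable at $y^+=\nabla\psi^*(\nabla\psi(x_0)-A_n\nabla f(y))$, then*
$$A_n\langle\nabla f(y),y-u\rangle\le D_\psi(u,x_0)-D_\psi(u,y^+)\qquad\forall u\in X.$$

*Proof.* For (1), maximize over $u$. On the simplex, $\sigma=1$ and $\Omega=\ln d$.

For (2), let $R=\|x^*-x_0\|$ and choose a unit vector $w$ with $\langle\nabla f(y),w\rangle=\|\nabla f(y)\|_*$. Take $u=x^*-tw$ with $t>0$. Since $\langle\nabla f(y),y-x^*\rangle\ge0$, we get $t\|\nabla f(y)\|_*\le(R+t)^2/(2A_n)$. Divide by $t$ and let $t\downarrow R$.

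For (3), the optimality condition for $y^+$ gives $A_n\langle\nabla f(y),y^+-u\rangle\le\phi(u)-D_\psi(u,y^+)-\phi(y^+)$. Add the inequality $A_n\langle\nabla f(y),y-y^+\rangle\le\phi(y^+)$ from Theorem 2.4. ∎

Part (2) recovers the order of the gradient-norm bound in [12]. Part (3) is the inequality satisfied by one Mirror-Prox step [16], with the step length $\sigma/L$ replaced by $A_n\ge\sigma(n+1)^2/(\pi^2L)$.

### 2.6 Generalized Smoothness and Other Geometries

In this subsection $X$ is compact and $\nu\in(0,1]$. Let $\mathcal F_\nu(M)$ be the class of convex functions satisfying
$$\|\nabla f(x)-\nabla f(x')\|_*\le M\|x-x'\|^\nu.$$
The functions may be defined and queried either on $X$ or on all of $\mathbb R^d$; the argument covers both conventions. For $x\in X$, define
$$m_x(t)=\min_{u\in X}f\big((1-t)x+tu\big)\quad(0\le t\le1),\qquad V_t(x)=\frac{f(x)-m_x(t)}t\quad(0<t\le1).$$
The quantity $V_t(x)$ is nonnegative, and $V_1(x)$ is the objective error. For $f\in\mathcal F_\nu(M)$, we have $f(x+t(u-x))\le f(x)+t\langle\nabla f(x),u-x\rangle+M(tD)^{1+\nu}$. It follows that
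$$\operatorname{gap}(x)\le V_t(x)+Mt^\nu D^{1+\nu}.\tag{2.8}$$
The next lemma shows that $t$ can be decreased without multiplying the error already incurred.

**Lemma 2.6.** *Let $s,t\in(0,1]$ and $t'=s+t-st$. If $y\in(1-s)x+sX$ and $f(y)\le m_x(s)+\eta$, then*
$$V_t(y)\le(1-s)V_{t'}(x)+\eta/t.$$

*Proof.* Convexity of $X$ gives $(1-t)y+tX\subseteq(1-t')x+t'X$. Hence $m_y(t)\ge m_x(t')$.

The set $\{(\theta,w):0\le\theta\le1,\ w\in(1-\theta)x+\theta X\}$ is convex, so $m_x$ is a convex function. Since $m_x(0)=f(x)$ and $s\le t'$,
$$m_x(s)-m_x(t')\le\Big(1-\frac s{t'}\Big)\big(f(x)-m_x(t')\big)=t(1-s)V_{t'}(x).$$
Thus $f(y)-m_y(t)\le\eta+t(1-s)V_{t'}(x)$. ∎

Call an algorithm a *base method with rate $\varepsilon(\cdot)$* if, for every $m\ge1$ and every function in $\mathcal F_\nu(1)$, it returns a point of $X$ with objective error at most $\varepsilon(m)$ using $m$ queries.

> **Contraction scheme.** The inputs are $f\in\mathcal F_\nu(M)$, $y_0\in X$, $t\in(0,1]$, and $n\ge2$. Let $J$ be the largest integer with $J(J+1)\le n$. For $j=1,\dots,J$:
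>
> 1. Set $t_j=2^{-j}t$, $\;s_j=t_j/(1-t_j)$, and $n_j=\lfloor n/(j(j+1))\rfloor$.
> 2. Run the base method with $n_j$ queries on $u\mapsto f((1-s_j)y_{j-1}+s_ju)/(Ms_j^{1+\nu})$, obtaining $u_j$.
> 3. Set $y_j=(1-s_j)y_{j-1}+s_ju_j$.

**Theorem 2.7.** *The contraction scheme makes at most $n$ queries. With*
$$S_n=2\sum_{j=1}^J2^{-\nu(j-1)}\varepsilon(n_j)+2^{-\nu J}D^{1+\nu},$$
*its output satisfies*
$$\operatorname{gap}(y_J)\le\frac{2(1-t)}t\big(f(y_0)-f(x^*)\big)+t^\nu MS_n,\qquad f(y_J)\le f(y_0)+t^{1+\nu}MS_n.$$
*If $p>0$ and $\varepsilon(m)\le Cm^{-p}$ for $1\le m\le n$, then $S_n\le K_{\nu,p}(C+D^{1+\nu})n^{-p}$, where $K_{\nu,p}$ depends only on $\nu$ and $p$. In particular, $t=1$ gives*
$$\operatorname{gap}(y_J)\le K_{\nu,p}\,M\,(C+D^{1+\nu})\,n^{-p}.$$

*Proof.* The query count follows from $\sum_{j\ge1}1/(j(j+1))=1$. The parameters satisfy $s_j+t_j-s_jt_j=t_{j-1}$ and $s_j\le t_{j-1}\le1$, where $t_0=t$. The function in step 2 belongs to $\mathcal F_\nu(1)$. Therefore
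$$f(y_j)\le m_{y_{j-1}}(s_j)+\eta_j,\qquad\eta_j=Mt_{j-1}^{1+\nu}\varepsilon(n_j).$$
Since $m_{y_{j-1}}(s_j)\le f(y_{j-1})$, summing over $j$ gives the bound on $f(y_J)$.

Applying Lemma 2.6 at every stage gives
$$V_{t_J}(y_J)\le(1-s_1)V_t(y_0)+\sum_{j=1}^J\frac{\eta_j}{t_j}.$$
Here $1-s_1\le2(1-t)$, $\;V_t(y_0)\le(f(y_0)-f(x^*))/t$, and $\eta_j/t_j=2Mt^\nu2^{-\nu(j-1)}\varepsilon(n_j)$. The bound on the gap now follows from (2.8) at scale $t_J$.

Finally, $n_j\ge n/(2j(j+1))$ and $J\ge\sqrt n-2$. Under the assumption on $\varepsilon$,
$$S_n\le2Cn^{-p}\sum_{j\ge1}2^{-\nu(j-1)}\big(2j(j+1)\big)^p+4\cdot2^{-\nu\sqrt n}D^{1+\nu}.$$
The series converges, and $n^p2^{-\nu\sqrt n}$ is bounded in $n$. ∎

The gap dominates the objective error, so every lower bound for the objective error also applies to the gap. Hence, whenever the minimax objective error has a polynomial order, the minimax Frank–Wolfe gap has the same order.

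**Corollary 2.8.** *For $f\in\mathcal F_\nu(M)$, the following bounds on the gap are attainable with $n$ queries.*

| Feasible set | Norm | Frank–Wolfe gap |
|---|---|---|
| compact, with a prox function | arbitrary | $O_\nu\big(M\Omega^{(1+\nu)/2}\,n^{-(1+3\nu)/2}\big)$ |
| $\ell_q$ ball of radius $R$, $2\le q<\infty$ | $\ell_q$ | $O_{\nu,q}\big(MR^{1+\nu}\,n^{-\nu-(1+\nu)/q}\big)$ |
| $\ell_1$ ball of radius $R$, with $n\le d$ | $\ell_2$ | $\widetilde O_\nu\big(MR^{1+\nu}\,n^{-1-2\nu}\big)$ |

*In the last two rows, $f$ is defined on $\mathbb R^d$ and the oracle also returns function values.*

*Proof.* By Theorem 2.7, it suffices to have a base method whose objective error obeys the displayed bound. For the first row this is classical, and Appendix A derives it from Lemma 2.1. For the second row, the displayed bound on the objective error is proved in [17]; see also [2]. For the third row it is proved in [15]. ∎

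The assumption $\nu>0$ is essential. For $f(x)=|x-\theta|$ on $[-1,1]$ with $|\theta|\le1/2$, the gap is at least $1/2$ at every $x\ne\theta$.

The scheme can also be run as a short final phase after any other method.

**Corollary 2.9.** *Let $f\in\mathcal F_1(L)$, and suppose that $f(y_0)-f(x^*)\le cL\Omega/m^2$ for some $m\ge1$. For every $\delta\in(0,1]$, a further $\lceil\delta m\rceil+1$ queries give a point $y$ with*
$$f(y)-f(x^*)\le(c+K\delta)\frac{L\Omega}{m^2},\qquad\operatorname{gap}(y)\le\frac{2c+K}{\delta^{3/2}}\cdot\frac{L\Omega}{m^2},$$
*where $K$ is an absolute constant.*

*Proof.* Use the base method from the first row of Corollary 2.8 with $\nu=1$ and $n=\lceil\delta m\rceil+1$. Then $S_n\le K\Omega/(\delta m)^2$. Apply Theorem 2.7 with $t=\delta^{3/2}$. ∎

## 3 Comparison with AXGD

We now show that the iterates of AXGD, with the step lengths proposed in [6], do not satisfy (1.2) with any constant.

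**Proposition 3.1.** *Let $X=[0,1]$, $\psi(x)=x^2/2$, $x_0=0$, and $a_i=(i+1)/2$. For each $k\ge2$ there is a convex $1$-smooth function on which the $k$-th iterate of AXGD satisfies*
$$\operatorname{gap}(x_k)\ge\frac{1/8-o(1)}k\qquad(k\to\infty).$$

*Proof.* Here $A_i=i(i+3)/4$, and so $a_i\tau_i\le1$. Put $c=1/A_k$ and run $k-1$ iterations on the linear function $-cx$. For $1\le i<k$, this gives
$$z_i=cA_i\in[0,1],\qquad x_i=\frac c{A_i}\sum_{j\le i}a_jA_j,\qquad\hat x_i\le x_i\le x_{k-1}.$$
Let $b=x_{k-1}$ and define
$$f(x)=-cx+\tfrac14\max\{x-b,0\}^2.$$
The first $k-1$ iterations on $f$ are the same as those on the linear function.

Let $\delta=\hat x_k-b=\tau_k(z_{k-1}-b)\ge0$. Since $a_k\delta\le1$, the point $z_{k-1}-a_kf'(\hat x_k)=1-a_k\delta/2$ lies in $X$. Consequently,
$$x_k-b=\tau_k(1-b)-\tfrac12a_k\tau_k\delta\ge\delta/2,\qquad f'(x_k)\ge\delta/4-c.$$
As $k\to\infty$, we have $b\to1/2$, $z_{k-1}\to1$, $k\tau_k\to2$, and $kc\to0$. In particular $k\delta\to1$. For large $k$, taking $u=0$ in the definition of the gap gives $\operatorname{gap}(x_k)\ge b(\delta/4-c)=(1/8-o(1))/k$. ∎

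## 4 Conclusion

Under the assumptions used for AXGD, the accelerated bound holds for the linearized error at the output, against all feasible comparators at once. The contraction scheme transfers other polynomial rates to the Frank–Wolfe gap, including rates faster than $1/n^2$.

We leave open the best constant in (1.2). A second question concerns stochastic gradients. Contraction reduces the effect of curvature but not that of noise, so the contraction scheme would incur logarithmic factors in the noise term. It would be useful to know which of these are necessary.

## A Omitted Proofs from Section 2

**Proof of Proposition 2.3.**

*Existence.* Fix $B\ge1$ and set $A_0=0$. Given $A_{k-1}\in[0,B)$, let $A_k$ be the larger root of
$$(A_k-A_{k-1})^2=A_k(1-A_k/B).$$
This root lies in $(A_{k-1},B)$ and depends continuously on $B$. Since $a_k\le\sqrt{A_n}$ for $k\le n$, we have $A_n\le n^2$. Thus $B-A_n$ is less than $1$ at $B=1$ and tends to infinity with $B$. Choose $B$ so that $B-A_n=1$.

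*The first and last steps.* The recursion gives $a_1=B/(B+1)$ and $a_n=\sqrt{1-1/B}$. As $n\ge2$,
$$B\ge1+\frac B{B+1}+\sqrt{1-\frac1B}.$$
The right-hand side increases with $B$. Starting from $B>1$, repeated substitution gives $B>3/2$, then $B>2$, and then $B>7/3$. Therefore $a_1>0.7$, $a_n>3/4$, and $A_n>4/3$. In particular, $a_nA_n>1$. We also have $a_n\ge a_1$, since this is equivalent to $B^2-B-1\ge0$.

*Angles.* Write $A_k=B\sin^2\varphi_k$ with $0=\varphi_0<\dots<\varphi_n<\pi/2$. Put $h=B^{-1/2}$ and $a_0=0$. Then $a_k=\frac12\sqrt B\sin2\varphi_k$ for $0\le k\le n$, so this sequence is unimodal. Also, $\varphi_n=\pi/2-\arcsin h$. With $\theta_k=\varphi_k-\varphi_{k-1}$,
$$a_k=A_k-A_{k-1}=B\sin(\varphi_k+\varphi_{k-1})\sin\theta_k,\qquad a_k+a_{k-1}=\sqrt B\sin(\varphi_k+\varphi_{k-1})\cos\theta_k.$$
Hence $\tan\theta_k=ha_k/(a_k+a_{k-1})$. Concavity of $\arctan$ on $[0,\infty)$ and the inequality $\arcsin h\ge\arctan h$ give
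$$\pi=2\sum_{k=1}^n\theta_k+2\arcsin h\ge\Big(2+\sum_{k=1}^n\frac{2a_k}{a_k+a_{k-1}}\Big)\arctan h.\tag{A.1}$$

*Estimating the sum.* The term $k=1$ equals $2$. For $k\ge2$, the term equals $1+\tanh\xi_k$, where $\xi_k=\frac12\ln(a_k/a_{k-1})$. We have $\sum_{k=2}^n\xi_k\ge0$ because $a_n\ge a_1$. We also use the elementary inequality $\tanh\xi\ge\xi-\frac12\max\{\xi,0\}^2$.

The recursion gives $a_k^2-a_{k-1}^2=a_k\big(1-(A_k+A_{k-1})/B\big)\le a_k$, and hence $a_k-a_{k-1}\le1$. Whenever $\xi_k>0$, it follows that
$$4\xi_k^2\le4\sinh^2\xi_k=\frac{(a_k-a_{k-1})^2}{a_ka_{k-1}}\le\frac1{a_{k-1}}-\frac1{a_k}.$$
By unimodality, these bounds telescope to at most $1/a_1\le2$. Thus $\sum_{k=2}^n\tanh\xi_k\ge-1/4$, and (A.1) gives $\pi\ge(n+11/4)\arctan h$. Therefore
$$A_n+2=B+1=\frac1{\sin^2(\arctan h)}\ge\frac{(n+11/4)^2}{\pi^2}.$$
For $n\ge4$, we have $(n+11/4)^2-(n+1)^2>20>2\pi^2$, which proves the bound on $A_n$. For $n=2,3$, unimodality gives $A_n\ge na_1>0.7n>(n+1)^2/\pi^2$. ∎

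**Remaining Proof of Corollary 2.8 (the base method in the first row).** Let $f\in\mathcal F_\nu(1)$. We may assume $\Omega>0$. Run $m$ iterations of RAMD with $B=\infty$ and $a_k=\lambda k$, where
$$\rho=\sqrt{\Omega/m},\qquad\lambda=\frac\sigma4\Big(\frac\rho m\Big)^{1-\nu}.$$
Then $\tau_k=2/(k+1)$ and $A_k\tau_k^{1+\nu}\le2\lambda m^{1-\nu}=\frac\sigma2\rho^{1-\nu}$. Writing $\Delta_k=\|v_k-v_{k-1}\|$, Lemma 2.1 gives
$$\Phi_k-\Phi_{k-1}\le\frac\sigma2\big(\rho^{1-\nu}\Delta_k^{1+\nu}-\Delta_k^2\big)\le\frac\sigma2\rho^2.$$
The last inequality follows by considering $\Delta_k\le\rho$ and $\Delta_k>\rho$ separately. Hence $\Phi_m\le\sigma\Omega/2$. Using (2.2) and $A_m\ge\lambda m^2/2$, we conclude that
$$f(x_m)-f(x^*)\le\frac{3\sigma\Omega}{\lambda m^2}=12\,\Omega^{(1+\nu)/2}\,m^{-(1+3\nu)/2}.\qquad∎$$
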